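# Convolutional DAEs for Linear Inverse Problems: Lower Bounds for Fast Recovery from Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Dhaliwal and Hambrook recover images quickly by using a convolutional Denoising Auto Encoder (DAE) as the projection in projected gradient descent. With an exact projection, $O(\log n)$ Gaussian measurements suffice for a set of $n$ signals. We show that a convolutional DAE can need far more. Let the encoder be a sum of arbitrary nonlinear features, each reading $W$ consecutive pixels out of $N$, and let the latent dimension be $k$. Assume that the network has no skip connections, does not depend on the measurement matrix, and has polynomially bounded Lipschitz constants and offset. For almost every set of $n$ binary images, recovery in polylogarithmically many iterations with a polynomially bounded step size requires

$$m\,(k+W)\ \ge\ N\log n\,/\operatorname{polylog}N,$$

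where $m$ is the number of measurements. This holds in the range $\operatorname{polylog}N\le\log n\lesssim m\le N/\operatorname{polylog}N$. Below the bound, the iterates are essentially no better than the zero image. The bound is tight up to logarithmic factors, and it is attained by an encoder that only subsamples pixels.

## 1. Introduction

A noiseless linear inverse problem asks for a signal $x\in\mathbb R^N$ given

$$y=Ax,\qquad A\in\mathbb R^{m\times N},$$

and the knowledge that $x$ lies in a set $S$. We study compressive sensing, in which $A$ is Gaussian and $m\ll N$. Our question is how the architecture of a learned prior affects the number of measurements needed for fast recovery.

**Sparsity and Generative Priors.** For sparse vectors [1, 2] and for the range of a generative model [3], the number of measurements is governed by the complexity of $S$. For a set of $n$ points it is $O(\log n)$. Projected gradient descent attains bounds of this kind when it can project onto $S$ [4, 5, 6], but the projection may be expensive.

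**DAE Prior.** Dhaliwal and Hambrook [7] replace the projection by one pass through a DAE with four convolutional encoding layers, and report a speedup of two orders of magnitude. Their network is trained without reference to $A$, so it can serve many measurement processes. Their guarantee assumes that the network approximately projects onto $S$. It leaves open whether a network of this shape can recover $S$ from few measurements.

**Local Encoders.** The first input to the DAE is a multiple of $A^{\mathsf T}Ax$, in which each pixel has signal-to-noise ratio about $m/N$. A small patch may say almost nothing about $x$. The encoder must then carry weak evidence from many patches through its bottleneck. We prove that, for most sets $S$, local nonlinear processing does this hardly better than passing on raw pixels.

Our contributions are as follows.

- We prove the bound in the abstract, with explicit dependence on the number of iterations and the Lipschitz constants (Theorem 3). It covers local encoders of any depth and any number of channels, with any Lipschitz decoder, provided that they are chosen independently of $A$. It applies to random sets and to explicit ones.
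- We prove a communication lower bound for decoding at low signal-to-noise ratio that allows any number of rounds (Lemma 4).
- For every set of $n\ge N$ binary images and $\log n\lesssim m\le N$, we construct a DAE with $m(k+W)=O(N\log n)$ that reaches relative error $1/10$ in one iteration. Recovery is exact for well separated sets (Theorem 5).

## 2. Algorithm and Results

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_\nu$ for the $L^\nu$ norm of a random variable, and $\Pi_V$ for the orthogonal projection onto $V$. The letters $c$ and $C$ denote positive absolute constants. Throughout, $N\ge2$ and $S\subseteq\{\pm1\}^N$, so $\|x\|^2=N$ on $S$. The measurement matrix is $A=Z/\sqrt m$, where $Z$ has independent standard Gaussian entries.

We use hypercontractivity [8]. If $\varphi$ is a polynomial of degree at most $j$ in independent uniform signs, or in independent standard Gaussians, then

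$$\|\varphi\|_\nu\le \nu^{j/2}\|\varphi\|_2\qquad(\nu\ge2).\tag{1}$$

We also use two standard tail bounds. A standard Gaussian vector of dimension at most $m$ has norm above $2\sqrt m$ with probability at most $e^{-m/2}$. For $m\le N$, we have $\Pr(\|Z\|>3\sqrt N)\le e^{-N/2}$.

### 2.2 Denoising Auto Encoder

A DAE with latent dimension $k$ is a map $F=D\circ E$, where $E:\mathbb R^N\to\mathbb R^k$ and $D:\mathbb R^k\to\mathbb R^N$. We assume nothing about how it is trained.

**Definition 1 (Local, stable).** The DAE is *$W$-local* if, in some ordering of the coordinates,

$$E(w)=\sum_{p=1}^{N-W+1}\phi_p(w_p,\dots,w_{p+W-1})$$

for some maps $\phi_p:\mathbb R^W\to\mathbb R^k$. It is *$\Lambda$-stable* if $E$ and $D$ are $\Lambda$-Lipschitz and $\|F(0)\|\le\Lambda$.

Any stack of convolutional layers followed by a fully connected affine layer is local. Later layers can be counted as part of $D$. For one-dimensional signals, $W$ is the receptive field. For square images with an $\ell\times\ell$ receptive field, listing the pixels row by row gives $W=O(\ell\sqrt N)$. Every linear encoder is $1$-local.

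### 2.3 Algorithm

We analyze the method of [7] without changes.

> **Algorithm 1 (DAE-PGD).** Set $x_0=0$. For $t=0,\dots,T-1$, compute
>
> $$w_t=x_t-\eta A^{\mathsf T}(Ax_t-y),\qquad x_{t+1}=F(w_t).$$

The network $F$ and the step size $\eta$ may depend on $S$, $m$ and $T$. They are fixed before $A$ and $x$ are drawn.

### 2.4 Theoretical Results

The lower bound uses one property of the signal set.

**Definition 2 (Spread).** Let $r$ be a positive integer. The set $S$ is *$r$-spread* if every real polynomial $\varphi$ of degree at most $4r$ satisfies

$$\mathbb E_{x\in S}\,\varphi(x)^2\le2\,\mathbb E_{x\in\{\pm1\}^N}\,\varphi(x)^2,$$

where both averages are uniform.

Section 3.1 shows that most sets of $N^{10r}$ points are $r$-spread. One should therefore think of $r$ as being of order $\log n/\log N$.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $S$ be $r$-spread, let $m\ge r$, and let $\Lambda\ge N$. Let $F$ be a $W$-local, $\Lambda$-stable DAE with latent dimension $k$, and let $0<\eta\le\Lambda$. Suppose that*

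$$T^3\log\Lambda\le c\,r\qquad\text{and}\qquad m\,(k+W+r)\,T^3\log^3\Lambda\le c\,Nr.\tag{2}$$

*Draw $x$ uniformly from $S$, independently of $A$. With probability at least $1-e^{-r/5}$, the iterates of Algorithm 1 satisfy*

$$\|x_t-x\|^2\ge\Big(1-\frac{23\,Tr}{N}\Big)\|x\|^2\qquad\text{for all }t\le T.$$

The hypotheses imply $Tr/N\le c/\log^3N$, so the relative error is at least $1-o(1)$.

We prove the theorem by simulating Algorithm 1 with little communication. In a *path protocol*, players $0,1,\dots,N$ stand in a line, and each player $i\ge1$ holds an input $Y_i$. Neighbors exchange bit strings according to a fixed finite schedule, which also fixes their lengths. Each message is a Borel function of the sender's input and the messages that it has received. Let $M_i$ consist of all bits exchanged between players $i$ and $i+1$, and let $M_N$ be empty. The *load* is the largest length of any $M_i$.

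**Lemma 4.** *There is an absolute constant $c_1>0$ with the following property. Let $x$ be uniform on an $r$-spread set $S$. Fix $\xi\in\mathbb R^T$, put $\rho=\|\xi\|$, and let $Y_i=x_i\xi+\gamma_i$, where the $\gamma_i$ are independent standard Gaussian vectors, independent of $x$. Consider a path protocol of load at most $L$, and suppose that*

$$\log N\le c_1r\qquad\text{and}\qquad\rho^2(L+r)\log^2N\le c_1r.$$

*To each value $\mu$ of $M_0$ assign a set $S_\mu\subseteq S$ with $|S_\mu|\le\delta|S|$. Then*

$$\Pr(x\in S_{M_0})\le e^{r/2}\delta+e^{-r/2}.$$

A long interval of players may jointly hold enough data to identify $x$. We show that the likelihood of the messages crossing its boundary nevertheless stays close to a low-degree polynomial in $x$.

**Proof of Lemma 4.** All expectations in this proof refer to the following reference law. The signal $x$ is uniform on $S$, and the $Y_i$ are independent of $x$ and of one another, with law $\frac12\mathcal N(\xi,I)+\frac12\mathcal N(-\xi,I)$. Put

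$$a_i=\tanh\langle\xi,Y_i\rangle,\qquad R_I=\prod_{i\in I}(1+a_ix_i).$$

The true law of $(x,Y)$ has density $R_{[N]}$ with respect to the reference law. Set

$$h=\lceil\log_2N\rceil,\qquad\lambda=\frac r{8(h+2)},\qquad K=e^{3\lambda}.$$

For small $c_1$ we have $\lambda\ge1$ and $\rho\le1$.

*Step 1: Conditional independence.* For an interval $I=\{u+1,\dots,v\}$, let $M_I=(M_u,M_v)$. Given a value $\mu$ of $M_I$, call $Y_I$ *consistent* with $\mu$ if the players in $I$, when handed the incoming messages listed in $\mu$, send the outgoing messages listed in $\mu$. By induction on the schedule, $M_I=\mu$ holds exactly when $Y_I$ is consistent with $\mu$ and the inputs outside $I$ satisfy a separate condition.

Now split $I$ into adjacent intervals $I'$ and $I''$. In the same way, fixing $M_{I'}$ and $M_{I''}$ imposes consistency on $Y_{I'}$, consistency on $Y_{I''}$, and a condition outside $I$. The inputs are independent. Hence, for bounded functions $\psi'$ of $(x,Y_{I'},M_{I'})$ and $\psi''$ of $(x,Y_{I''},M_{I''})$,

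$$\mathbb E[\psi'\psi''\mid x,M_{I'},M_{I''}]=\mathbb E[\psi'\mid x,M_{I'}]\;\mathbb E[\psi''\mid x,M_{I''}].\tag{3}$$

Note also that $M_{I'}$ and $M_{I''}$ are functions of $(Y_I,M_I)$.

*Step 2: Low-degree terms.* For $0\le j\le r$ define

$$P_{I,j}=\sum_{J\subseteq I,\ |J|=j}\mathbb E[a^J\mid M_I]\,x^J,\qquad P_I=\sum_{j=0}^rP_{I,j},$$

where $a^J=\prod_{i\in J}a_i$ and $x^J=\prod_{i\in J}x_i$.

We first compare $a_i$ with a Gaussian. The variable $\langle\xi,Y_i\rangle$ is distributed as $\rho(g+\rho\epsilon)$, with $g$ standard Gaussian and $\epsilon$ an independent sign. It is symmetric, and $\tanh$ is odd with $|\tanh u|\le|u|$, so it dominates $a_i$ in the convex order. A uniform sign is dominated in that order by $\sqrt{\pi/2}$ times a standard Gaussian. Thus $a_i$ is dominated by $2\rho g$.

Let $\varphi(a)=\sum_{|J|=j}b_Ja^J$. Since $|\varphi|^s$ is convex in each variable, we may replace the variables one at a time and apply (1):

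$$\|\varphi(a)\|_s\le(4\rho^2s)^{j/2}\|b\|\qquad(s\ge2).$$

Fix $j\ge1$ and a value $\mu$ of $M_I$ with reference probability $\alpha>0$. Take $b_J=\mathbb E[a^J\mid M_I=\mu]$. Hölder's inequality gives

$$\|b\|^2=\mathbb E[\varphi(a)\mid M_I=\mu]\le\alpha^{-1/s}(4\rho^2s)^{j/2}\|b\|.$$

Choosing $s=X/j$ with $X=2j+\log(1/\alpha)$ yields

$$\|b\|\le(4e^2\rho^2X/j)^{j/2}.\tag{4}$$

Now regard $\alpha$ and $X$ as functions of $M_I$. Since $M_I$ takes at most $4^L$ values, $\log(1/\alpha)$ exceeds $2L+u$ with probability at most $e^{-u}$. Therefore $\|X\|_{4r}\le6(L+r)$.

Let $\nu$ be the largest even integer with $j\nu\le8r$, so that $j\nu\ge6r$. For fixed $M_I$, apply Definition 2 to $P_{I,j}^{\nu/2}$, and then use (1) and (4). Averaging over $M_I$ gives

$$\|P_{I,j}\|_\nu\le\Big(\frac{C\rho^2(L+r)\,r}{j^2}\Big)^{j/2}\le\Big(\frac\lambda j\Big)^j,$$

where the last inequality holds for small $c_1$.

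Put $\theta_0=1$ and $\theta_j=(e\lambda/j)^j$. Then $\sum_j\theta_j\le e^{e\lambda}\le K$ and $\|P_{I,j}\|_2\le e^{-j}\theta_j$. For $j\ge1$ we also have

$$\mathbb E(|P_{I,j}|-\theta_j)_+^2\le\theta_j^2\,\mathbb E|P_{I,j}/\theta_j|^\nu\le\theta_j^2e^{-6r}.$$

Summing over $j$, and using Cauchy–Schwarz for the third inequality, we obtain

$$\|P_I\|_2\le K,\qquad\|(|P_I|-K)_+\|_2\le Ke^{-3r},\qquad\sum_{\substack{i,j\le r\\ i+j>r}}\mathbb E|P_{I',i}P_{I'',j}|\le K^2e^{-r}.\tag{5}$$

*Step 3: Capping the likelihood.* Bisect $[N]$ repeatedly to get a binary tree of intervals of height at most $h$. For each node we define a weight $\chi_I\in[0,1]$, which is a function of $(x,Y_I,M_I)$, and set

$$f_I=\mathbb E[R_I\chi_I\mid x,M_I].$$

At a leaf let $\chi_I=1$. Then $f_I=P_I\le2\le K$. At a node with children $I'$ and $I''$, let

$$\tilde f_I=\mathbb E[R_I\chi_{I'}\chi_{I''}\mid x,M_I],\qquad\chi_I=\chi_{I'}\chi_{I''}\min\{1,K/\tilde f_I\}.$$

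Then $f_I=\min\{\tilde f_I,K\}$. By (3),

$$\tilde f_I=\mathbb E[f_{I'}f_{I''}\mid x,M_I],\qquad P_I=\mathbb E\Big[\sum_{i+j\le r}P_{I',i}P_{I'',j}\ \Big|\ x,M_I\Big].\tag{6}$$

Let $\varepsilon_I=\mathbb E|f_I-P_I|$. Pointwise, we have

$$|f_I-P_I|\le|\tilde f_I-P_I|+(P_I-K)_+$$

and

$$|f_{I'}f_{I''}-P_{I'}P_{I''}|\le K|f_{I'}-P_{I'}|+K|f_{I''}-P_{I''}|+(|P_{I'}|-K)_+(K+|P_{I''}|).$$

Together with (5) and (6), these give

$$\varepsilon_I\le K(\varepsilon_{I'}+\varepsilon_{I''})+4K^2e^{-r}.$$

The error vanishes at the leaves. Since $2K\le e^{4\lambda}$, it follows that

$$\varepsilon_{[N]}\le(2K)^{h+2}e^{-r}\le e^{-r/2}.$$

*Step 4: Conclusion.* The $a_i$ are independent and centered, so $\mathbb EP_{[N]}=\mathbb ER_{[N]}=1$. The mass removed by the weights is therefore

$$\mathbb E[R_{[N]}(1-\chi_{[N]})]=1-\mathbb Ef_{[N]}\le e^{-r/2}.$$

Under the reference law, $x$ is independent of $M_0$. Hence the true probability satisfies

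$$\Pr(x\in S_{M_0})\le\mathbb E\big[f_{[N]}\mathbf 1\{x\in S_{M_0}\}\big]+e^{-r/2}\le K\delta+e^{-r/2}.$$

Finally, $K\le e^{r/2}$. ∎

Algorithm 1 reuses one matrix, so its noise is dependent across pixels and iterations. The next proof describes this dependence by $O(T^2)$ numbers and takes a union bound over their rounded values.

**Proof of Theorem 3.** Permuting coordinates preserves Definition 2, so we use the ordering of Definition 1. For small $c$, the hypotheses imply that $r$ and $N$ exceed any given constant. They also imply $T\le r\le m\le N$, $k\le N$ and $22Tr\le3N/4$.

Put $B=\Lambda^{12T}$ and $\tau=\Lambda^{-25T}$. To *round* a number means to clip it to $[-B,B]$ and then move it toward zero to a multiple of $\tau$. A rounded number takes $b=O(T\log\Lambda)$ bits.

*Step 1: A family of protocols.* An *advice string* is a list of rounded numbers

$$\tilde\beta_j,\quad\tilde\alpha_{ji},\quad\tilde c_{tj}\qquad(0\le j\le t<T,\ \ 1\le i\le j)$$

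with $|\tilde\beta_j|\le8\sqrt m$. It has at most $2T^2$ entries. By (2), there are at most $2^{2T^2b}\le e^{r/4}$ advice strings.

Let $g_0,\dots,g_{T-1}\in\mathbb R^N$ be independent standard Gaussian vectors, independent of $x$. Fix an advice string, and give player $i$ the $i$th coordinates of the vectors

$$Y^{(j)}=g_j+\tilde\beta_j\,x/\sqrt N.$$

These inputs have the form required in Lemma 4, with $\rho^2\le64mT/N$.

At the start of round $t$, all players know vectors $\tilde x_0=0,\tilde x_1,\dots,\tilde x_t$. By a fixed rule they maintain orthonormal vectors $v_1,\dots,v_t$ such that $\tilde x_j\in V_j:=\operatorname{span}(v_1,\dots,v_j)$ for each $j\le t$. Each player computes its own coordinate of

$$\tilde x_t+\frac\eta m\sum_{j\le t}\tilde c_{tj}\Big(Y^{(j)}+\sum_{i\le j}\tilde\alpha_{ji}v_i\Big)\tag{7}$$

and rounds it. Call the resulting vector $\tilde w$.

To evaluate the encoder, write $E(\tilde w)=E(0)+\sum_i\Delta_i$, where

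$$\Delta_i=E(\tilde w_1,\dots,\tilde w_i,0,\dots,0)-E(\tilde w_1,\dots,\tilde w_{i-1},0,\dots,0).$$

By locality, $\Delta_i$ depends only on $\tilde w_{i-W+1},\dots,\tilde w_i$. The players sweep from left to right, passing on the last $W-1$ coordinates of $\tilde w$ and a running sum of the $\Delta_i$, rounded after each addition. Player $N$ sends the total $z$ back along the path to player $0$. Everyone sets $\tilde x_{t+1}=D(E(0)+z)$.

*Step 2: All of these protocols fail.* The load is at most $L=T(W+2k)b$. By (2),

$$\rho^2(L+r)\log^2N\le\frac{C\,m(k+W+r)T^3\log^3\Lambda}{N}\le c_1r,$$

and $\log N\le c_1r$. So Lemma 4 applies.

The subspace $V_T$ is a function of $M_0$. For a fixed unit vector $v$, Definition 2 and (1) give $\mathbb E\langle v,x\rangle^{8r}\le2(8r)^{4r}$. By Minkowski's and Markov's inequalities, every fixed subspace $V$ of dimension $T$ satisfies

$$\Pr\big(\|\Pi_Vx\|^2>22Tr\big)\le2(8/22)^{4r}\le2e^{-4r}.$$

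Apply Lemma 4 with $\delta=2e^{-4r}$ and take a union bound. With probability at least $1-2e^{-r/4}$,

$$\|\Pi_{V_T}x\|^2\le22Tr\qquad\text{for every advice string.}\tag{8}$$

*Step 3: One protocol follows Algorithm 1.* We construct the $g_t$ and a random advice string, one round at a time, from $x$, $Z$ and auxiliary independent standard Gaussian vectors $g'_t$. This is possible because round $t$ uses only the vectors and advice entries whose indices are at most $t$.

Suppose that $\tilde x_t$ has been defined. If $\|\Pi_{V_t}x\|^2>22Tr$, stop. Otherwise let $U_t=V_t+\operatorname{span}(x)$, and extend the orthonormal basis $q_0,\dots,q_{t-1}$ of $U_{t-1}$ to a basis of $U_t$ by a vector $q_t$. Reveal $Zq_t$. Let $p_t\in\mathbb R^m$ be its normalized component orthogonal to $p_0,\dots,p_{t-1}$. Then reveal $Z^{\mathsf T}p_t$ and $g'_t$, and put

$$g_t=\Pi_{U_t^\perp}Z^{\mathsf T}p_t+\Pi_{U_t}g'_t.$$

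At each stage, conditionally on $x$ and everything revealed, the block of $Z$ between the unqueried left and right subspaces is standard Gaussian. This follows by induction from rotation invariance, since each query exposes one row or column of that block. Hence $g_t$ is standard Gaussian and independent of $x$ and the earlier rounds.

For $j<t$ we have $Zq_j\in\operatorname{span}(p_0,\dots,p_j)$, so $\langle p_t,Zq_j\rangle=0$. Consequently

$$d_t:=Z^{\mathsf T}p_t-g_t=\langle p_t,Zq_t\rangle q_t-\Pi_{U_t}g'_t\ \in U_t.$$

The lengths of the two terms on the right are those of standard Gaussian vectors of dimensions $m-t$ and $t+1$. Thus $\|d_t\|\le4\sqrt m$ except with probability $2e^{-m/2}$. If this bound fails, stop.

Otherwise, since $x/\sqrt N$ is at distance at least $1/2$ from $V_t$, we can write

$$d_t=\beta_t\,x/\sqrt N+\sum_{i\le t}\alpha_{ti}v_i,\qquad|\beta_t|\le8\sqrt m,\quad|\alpha_{ti}|\le12\sqrt m.$$

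Put $c_{tj}=\langle p_j,Z(x-\tilde x_t)\rangle$. These numbers are determined by the revealed data, because $x-\tilde x_t\in U_t$. For the same reason $Z(x-\tilde x_t)=\sum_{j\le t}c_{tj}p_j$. Therefore

$$\tilde x_t+\eta A^{\mathsf T}A(x-\tilde x_t)=\tilde x_t+\frac\eta m\sum_{j\le t}c_{tj}\Big(g_j+\frac{\beta_jx}{\sqrt N}+\sum_{i\le j}\alpha_{ji}v_i\Big).\tag{9}$$

Take the rounded values of $\beta_t$, $\alpha_{ti}$ and $c_{tj}$ as advice, and run round $t$ to get $\tilde x_{t+1}$.

If the construction stops, fill the remaining advice with zeros and draw the remaining $g_t$ afresh. The $g_t$ then have exactly the joint law used in Step 1. On the event (8), the first kind of stop never occurs. So, outside an event of probability

$$2e^{-r/4}+2Te^{-m/2}+e^{-N/2}\le e^{-r/5},$$

the construction completes, (8) holds, and $\|Z\|\le3\sqrt N$. We work on this event.

*Step 4: Rounding errors.* Algorithm 1 iterates $\Phi(u)=F(u+\eta A^{\mathsf T}A(x-u))$. Stability and $\|A\|^2\le9N$ show that $\Phi$ is $\Lambda^5$-Lipschitz and $\|\Phi(0)\|\le\Lambda^5$. Hence $\|x_t\|\le2\Lambda^{5T}$.

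Assume inductively that $\|\tilde x_t-x_t\|\le1$. Then $|c_{tj}|\le\Lambda^{6T+1}$, and the vector in (9) has norm at most $\Lambda^{6T+3}$. Each bracket in (9) equals $Z^{\mathsf T}p_j$, has norm at most $3\sqrt N$, and differs from the corresponding bracket in (7) by at most $T\tau$. So no coefficient or coordinate is clipped, and $\tilde w$ is within $\Lambda^4B\tau$ of (9).

The exact partial sums of the $\Delta_i$ have norm at most $\Lambda\|\tilde w\|<B/2$. The running sums are therefore not clipped either, and their total rounding error is at most $N\sqrt k\,\tau$. It follows that

$$\|\tilde x_{t+1}-\Phi(\tilde x_t)\|\le\Lambda^7B\tau.$$

Accumulating these errors gives $\|\tilde x_{t+1}-x_{t+1}\|\le\Lambda^{5T+7}B\tau\le1/\Lambda$, which closes the induction.

Since $\tilde x_t\in V_T$, (8) now gives $\|x_t-x\|\ge\sqrt{N-22Tr}-1/\Lambda$. Squaring completes the proof. ∎

We now compare Theorem 3 with the positive results. The guarantee in [7] contracts when $\eta^2M(1+\delta)-2\eta(1-\delta)+1<1/4$, where $\|A\|^2\le M$ and $\delta$ is the restricted isometry constant. This forces $M<4/3$, which excludes the Gaussian matrices considered here. One might hope to extend that guarantee to $m=O(\log n)$, as is possible with exact projections [4, 6]. Theorem 3 rules this out for stable local DAEs with small $k+W$ and few iterations. Its failure probability is small enough that a search over $e^{r/10}$ prespecified step sizes and networks also fails.

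## 3. Constructions

### 3.1 Setup

**Signal Sets.** Call $S$ *separated* if its distinct points are more than $\sqrt N/50$ apart.

A uniformly random set of $n\ge N^{10r}$ points is $r$-spread with probability tending to one as $N\to\infty$. Indeed, by Hoeffding's inequality and a union bound, every nonconstant multilinear monomial of degree at most $8r$ has average of modulus at most $(N+1)^{-4r}$ on $S$. There are at most $(N+1)^{4r}$ multilinear monomials of degree at most $4r$, so their Gram matrix has norm at most $2$. If $\log n\le N/10$, another union bound shows that the set is also separated with high probability.

For an explicit example, take distinct points $u_1,\dots,u_N$ in a field of characteristic two and size at most $2N$. Let $S$ consist of the vectors $\big((-1)^{\operatorname{Tr}f(u_i)}\big)_{i\le N}$, where $f$ ranges over polynomials of degree less than $8r$. Any $8r$ coordinates are independent uniform signs. Thus $S$ is $r$-spread, and $n\le(2N)^{8r}$.

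**Network Architecture.** The kernel sizes and strides listed in [7] give receptive fields of side $69$ for the $64\times64$ CelebA images, and of side $37$ for the $28\times28$ MNIST images. Both exceed the image, so Theorem 3 does not conflict with those experiments. It concerns what happens when the resolution grows and the kernels stay fixed. Then $W=O(\sqrt N)$. In the range of Corollary 6 below, a latent dimension $k=O(\sqrt N)$ forces $m\ge\sqrt N\log n/\operatorname{polylog}N$.

### 3.2 Compressive Sensing

Either a large latent space or a large window is enough to match the lower bound.

**Theorem 5.** *Let $S\subseteq\{\pm1\}^N$ have $n\ge N$ points, and let $s$ be an integer with $C\log n\le s\le N$. There is a map $F$ that can be written as an $N^2$-stable DAE in two ways: with $k=s$ and $W=1$, or with $k=O(\log n)$ and $W=s$. It has the following properties.*

*(a) Suppose that $ms\ge CN\log n$ and $\eta=1$. With probability at least $1-1/n$, Algorithm 1 gives $\|x_1-x\|\le\|x\|/10$ for all $x\in S$. On the same event, $x_1=x$ if $S$ is separated.*

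*(b) If $S$ is separated, then $F$ fixes every point of $S$. Moreover, $\Pr(F(x+\sigma g)=x)\ge1-1/n$ for each $x\in S$ and $0\le\sigma\le2$, where $g$ is standard Gaussian.*

**Proof of Theorem 5.** Call $x,x'\in S$ *far* if $\|x-x'\|>\sqrt N/50$. Write $w_I$ for $w$ with its coordinates outside $I$ set to zero. By Chernoff's bound for sampling without replacement, there is a set $I$ of $s$ coordinates such that $\|(x-x')_I\|^2\ge s/5000$ for all far pairs. Define

$$G(w)=\sum_{x'\in S}\omega_{x'}x',\qquad\omega_{x'}=\frac{\exp\langle w_I,x'\rangle}{\sum_{x''\in S}\exp\langle w_I,x''\rangle}.$$

The Jacobian of $G$ is a cross-covariance matrix of norm at most $N$.

The Johnson–Lindenstrauss lemma gives a matrix $J$ with $O(\log n)$ rows and $\|J\|\le2\sqrt N$ such that

$$\|x-x'\|\le\|J(x-x')\|\le2\|x-x'\|\qquad(x,x'\in S).$$

By Kirszbraun's theorem, the map $Jx\mapsto x$ extends to a $1$-Lipschitz map $\Psi$ on the whole space. Let

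$$F(w)=\operatorname{clip}\big(2\Psi(JG(w))\big),$$

where each coordinate is clipped to $[-1,1]$. The first factorization takes the encoder to be restriction to $I$. The second takes it to be $JG$, with $I$ listed first in the ordering. Both are $N^2$-stable.

Fix $x\in S$, and suppose that an input $w$ satisfies

$$\langle w,u\rangle\ge\|u\|^2/4\qquad\text{for all }u=(x-x')_I\text{ with }x'\text{ far from }x.\tag{10}$$

Then the far points have total weight at most $ne^{-s/20000}\le1/(400N)$. Hence

$$\|\Psi(JG(w))-x\|\le2\sum_{x'}\omega_{x'}\|x'-x\|\le\frac{\sqrt N}{25}+\frac1{100\sqrt N},$$

and $\|F(w)-x\|\le\sqrt N/10$. If $S$ is separated, the term $\sqrt N/25$ is absent, and clipping gives $F(w)=x$.

It remains to verify (10). We have $\langle x,u\rangle=\|u\|^2/2$, so (10) holds for $w=x$.

For (a), note that $m\ge C\log n$. Bernstein's inequality and a union bound over pairs show that, with probability at least $1-1/n$,

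$$|\langle A^{\mathsf T}Ax-x,u\rangle|\le C'\sqrt{N\log n/m}\;\|u\|$$

for all far pairs, with $C'$ absolute. The right side is at most $\|u\|^2/4$ once $C$ is large.

For (b), with probability at least $1-1/n$ we have $|\langle\sigma g,u\rangle|\le C'\sqrt{\log n}\,\|u\|$ for all far $x'$. This is again at most $\|u\|^2/4$. ∎

**Corollary 6.** *Fix $a\ge2$, and suppose that*

$$\log n\ge(\log N)^{3a+3},\qquad C\log n\le m\le N/(\log N)^{3a+4}.$$

*Consider the $W$-local, $N^a$-stable DAEs for which Algorithm 1, with some fixed $0<\eta\le N^a$, reaches relative error $1/2$ within $\log^aN$ iterations. Success is required with probability at least $1/2$ over $A$ and uniform $x\in S$. For all but a vanishing fraction of the $n$-point sets $S$ as $N\to\infty$, the least value of $k+W$ among these DAEs lies between*

$$\frac{N\log n}{m\,(\log N)^{3a+5}}\qquad\text{and}\qquad\frac{C\,N\log n}{m}.$$

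**Proof of Corollary 6.** Take $r=\lfloor\log n/(10\log N)\rfloor$, so that almost every $S$ is $r$-spread. If $k+W$ is below the first quantity, then (2) holds for large $N$, and Theorem 3 applies. The upper bound is Theorem 5(a). ∎

### 3.3 Denoising

Small denoising error is the reason given in [7] for expecting the network to act as a projection. The following example shows that denoising at the training noise levels is not sufficient.

Take a random set $S$ and a value of $m$ as in Corollary 6. Let $F$ be the DAE of Theorem 5 with $s=\lceil C\log n\rceil$. It fixes every signal in $S$. With probability at least $1-1/n$ it removes Gaussian noise exactly, at any given level $\sigma\le2$. This range includes the five training levels of [7]. Yet for every fixed $0<\eta\le N^a$, Theorem 3 shows that its first $\log^aN$ iterates have relative error at least $1-o(1)$ with high probability, provided that $m\le N/(\log N)^{3a+5}$.

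## 4. Related Work

**Compressive Sensing.** Kamath, Karmalkar and Price [9] and Liu and Scarlett [10] prove lower bounds for generative priors. These hold for all decoders, and so are of the order of the complexity of the signal set. For local DAEs, Theorem 3 is larger by a factor of about $N/(k+W)$. For linear maps, the loss of signal-to-noise ratio behind this factor is the noise folding of Arias-Castro and Eldar [11]. We show that nonlinear local features and a moderate number of iterations do not remove it.

**DAEs in Linear Inverse Problems.** Recovery guarantees after [7] assume a Lipschitz residual [12] or a restricted Lipschitz projection [13]. They do not determine which architectures can support recovery. Shevchenko et al. [14] prove limits on compression by two-layer autoencoders, and Cui and Zdeborová [15] compute the denoising error of shallow DAEs. Nguyen et al. [16] describe convolutional solvers through local, equivariant minimum mean square error estimators. We know of no earlier measurement lower bound for Algorithm 1 that covers convolutional encoders of arbitrary depth.

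**Communication and Memory.** The closest predecessors of Lemma 4 are by Haramaty, Lee and Viola [17] and Forbes and Kelley [18]. The former use bounded independence plus noise to prove communication and space lower bounds for decoding. The latter separate low and high degrees to fool read-once branching programs. Their bounds concern memory of order at most $\log n$. Lemma 4 exploits weak signals to reach a load larger by about $\rho^{-2}$, with any number of rounds.

Several ingredients are borrowed. Inequality (4) is the standard level-$j$ argument [8]. Discarding outcomes of large likelihood follows the truncation idea of Raz [19]. The conditioning in Step 3 of Theorem 3 is familiar from approximate message passing [20]. What we add is the capped polynomial approximation along a tree of intervals, and the reduction from DAE-PGD to path protocols.

## 5. Conclusion

For most binary signal sets in the range of Corollary 6, fast recovery with a stable local DAE that is chosen independently of $A$ requires $m(k+W)$ to be of order $N\log n$, up to logarithmic factors. This order also suffices. Such a network can represent and denoise a signal set perfectly and still need almost $N$ measurements to recover it quickly.

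Several questions remain. We do not know the correct dependence on $T$, and the proof stops at $T$ of order $(r/\log\Lambda)^{1/3}$. For overlapping $\ell\times\ell$ patches the bound involves $\ell\sqrt N$, and it is open whether $\ell^2$ can replace it. Networks with skip connections are not covered. Finally, spread sets have no local structure. Natural images do, and any guarantee that beats our bound must use some such property of the signal set.
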